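# A Short Proof of the Second Order Approximation to the Information in a Relevant Subset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane (2021) showed that, in nonlinear regression with repeated observations, a hybrid information matrix approximates the Fisher information in the relevant subset to second order. The proof rests on the expansions of conditional moments and the limit theorems of Efron and Hinkley (1978). This work gives a short, self-contained proof that needs neither. Subtracting a multiple of the score removes the linear part of the error, and the rest is controlled by one conditional second moment. That moment is bounded by comparing the maximum likelihood estimate with a sample average.

## 1. Introduction

A statistic $\tau$ is *equivariant* if $\tau(y_1+c,\ldots,y_m+c)=\tau(y_1,\ldots,y_m)+c$ for every real $c$. In a location family the residuals from an equivariant estimate are *ancillary*, meaning that their law is free of the parameter. The samples that share the observed residuals form a *relevant subset*, and Fisher (1934) proposed judging the maximum likelihood estimate (MLE) within this subset.

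Let $\boldsymbol I(\boldsymbol\theta)$ be the observed information, the negative Hessian of the log likelihood, and let $\boldsymbol A$ be the ancillary. The Fisher information in the sample and in the relevant subset are, respectively,

$$
\boldsymbol F(\boldsymbol\theta)=\mathrm E[\boldsymbol I(\boldsymbol\theta)]\quad\text{and}\quad \boldsymbol H(\boldsymbol\theta)=\mathrm E[\boldsymbol I(\boldsymbol\theta)\mid \boldsymbol A]. \tag{1}
$$

The adaptive designs of Lane (2021) target $\boldsymbol H$ through an explicit substitute, the hybrid information $\boldsymbol J$. The substitution is justified by Theorem 2.2 of that paper, which is the result proved here.

### 1.1 Conditional Expansions

Lane's proof expands the likelihood derivatives about the MLE and then invokes Lemmas 1 and 2 of Efron and Hinkley (1978). These supply the leading terms of the conditional bias and conditional mean square error of the MLE, together with two normal limits. The main difficulty lies in those lemmas, which require the conditional density to be expanded about its mode and its tails to be controlled. The Taylor remainders also need care, since the conditional expectation of an $o_p(1)$ variable need not be $o_p(1)$.

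Up to reflection and translation, the conditional density is a posterior density under a flat prior [Fisher (1934), Pitman (1939)]. Posterior approximations by Stein's identity are therefore closely related [Weng (2010), Fischer et al. (2022), Kasprzak, Giordano and Broderick (2022)]. They too proceed by comparison with a normal distribution.

### 1.2 Summary of Contributions

The model considered is

$$
y_{ij}=\eta_{x_i}(\boldsymbol\theta)+\varepsilon_{ij},\qquad j=1,\ldots,n_i,\quad i=1,\ldots,d. \tag{2}
$$

The support points $x_1,\ldots,x_d$ are fixed, $n=\sum_i n_i$, and each $\eta_{x_i}$ is twice differentiable on an open set $\Theta\subset\mathbb R^p$. The errors are independent with common density $f=e^{\ell}$.

The proof given here makes no comparison with a normal distribution. It uses Taylor's theorem and the inequalities of Markov, Chebyshev and Cauchy–Schwarz. Even the consistency of the MLE is obtained along the way.

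Several ingredients are known. The conditional density is due to Fisher (1934). The conditional mean of the score is zero, and Lane (2022) records this and the resulting formula (4). Comparing equivariant estimates through their ancillary difference goes back to Pitman (1939), and averaging over subsamples is standard in that theory [see Kagan et al. (2013)]. Removing a multiple of the score from the second derivative underlies statistical curvature and local ancillarity [Efron (1975), Cox (1980)]. The score also serves as a control variate in simulation [Assaraf and Caffarel (1999)]. The contribution of this work is to combine these devices with an elementary bound on the conditional mode, so that the conditional moments never have to be expanded.

Section 2 states the results and Section 3 discusses their scope. The conditions and proofs are in Section 4.

## 2. Approximating the Conditional Information

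Consider first a single support point, with mean parameter $\eta_i=\eta_{x_i}(\boldsymbol\theta)$. Let $\hat\eta_i$ maximize $\sum_j\ell(y_{ij}-\eta)$ over $\eta\in\mathbb R$. Ties are broken equivariantly, for example by taking the smallest maximizer. The configuration $\boldsymbol a_i$ has entries $a_{ij}=y_{ij}-\hat\eta_i$. With $\mu=-\mathrm E[\ell''(\varepsilon)]$, the observed, conditional and expected information on $\eta_i$ are

$$
i_{\boldsymbol a_i}=-\sum_j\ell''(a_{ij}),\qquad 
h_{\boldsymbol a_i}=-\mathrm E\Big[\sum_j\ell''(\varepsilon_{ij})\,\Big|\,\boldsymbol a_i\Big],\qquad 
\mathscr F_i=n_i\mu .
$$

**Proposition 2.1.** *Under conditions (C1)–(C3) of Section 4, as $n_i\to\infty$,*

$$
i_{\boldsymbol a_i}-h_{\boldsymbol a_i}=O_p(1)\quad\text{and}\quad \mathscr F_i-h_{\boldsymbol a_i}=O_p(n_i^{1/2}).
$$

The conditions are those of Lane (2021), with some omitted and two points made explicit. The bound on the fourth derivative is understood to hold in a neighborhood of the true value, and the statistical curvature is finite. Section 4.3 gives the comparison and shows that the theorem below cannot hold with infinite curvature.

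### 2.1 Information on the Regression Parameters

Let $\boldsymbol A=(\boldsymbol a_1,\ldots,\boldsymbol a_d)$, and write $\dot\eta_i$ and $\ddot\eta_i$ for the gradient and Hessian of $\eta_{x_i}$ at $\boldsymbol\theta$. The hybrid information is

$$
\boldsymbol J(\boldsymbol\theta)=\sum_{i=1}^d i_{\boldsymbol a_i}\dot\eta_i\dot\eta_i^T. \tag{3}
$$

**Theorem 2.2** (Lane, 2021). *Under (C1)–(C3), for every $\boldsymbol\theta\in\Theta$ in model (2), as $n\to\infty$,*

$$
n^{-1}[\boldsymbol J(\boldsymbol\theta)-\boldsymbol H(\boldsymbol\theta)]=O_p(n^{-1})
\quad\text{and}\quad
n^{-1}[\boldsymbol L(\boldsymbol\theta)-\boldsymbol H(\boldsymbol\theta)]=O_p(n^{-1/2}),
$$

*both for $\boldsymbol L=\boldsymbol F$ and for $\boldsymbol L=\boldsymbol I$.*

*Remark 1.* The proof gives the exact formula

$$
\boldsymbol H(\boldsymbol\theta)=\sum_{i=1}^d h_{\boldsymbol a_i}\dot\eta_i\dot\eta_i^T. \tag{4}
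$$

The scalar coefficients in (3) and (4) do not involve $\boldsymbol\theta$. The bound on $\boldsymbol J-\boldsymbol H$ therefore also holds at any estimate $\hat{\boldsymbol\theta}$ at which the gradients are $O_p(1)$.

*Remark 2.* By Step 1 of Section 4.1, $h_{\boldsymbol a_i}$ depends only on the relative likelihood centered at $\hat\eta_i$. By the tower property, $\boldsymbol H$ is unchanged if $\boldsymbol a_i$ is replaced by any function of it that determines this likelihood. This covers the spacings of the order statistics and the minimal sufficient reduction of the configuration.

## 3. Discussion

Theorem 2.2 asserts only an order of magnitude, so leading terms need not be computed. The conditional bias of the MLE is eliminated by an exact identity, and an upper bound suffices for its conditional mean square error. Like the original, the result concerns a fixed design on finitely many support points.

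All three error distributions simulated in Lane (2021) satisfy the conditions. For the Cauchy and the $q$-Gaussian with $q=3/2$, the first four derivatives of $\ell$ are bounded. For the exponential power distribution with exponent four, $\ell$ is a quartic polynomial. The last two distributions have finite variance, which gives (C3). For the Cauchy, (C3) holds with the median of five observations, whose tail probabilities are $O(t^{-3})$.

## 4. Technical Details

The required conditions are that $f>0$ on $\mathbb R$, that $\ell$ is four times differentiable, and the following.

- **(C1)** $\mathrm E[\ell'(\varepsilon)^2]$, $\mathrm E[\ell''(\varepsilon)^2]$ and $\mathrm E|\ell'''(\varepsilon)|$ are finite, and $\mu>0$.
- **(C2)** For some $\delta>0$, $M_m:=\sup_{|u|\le2\delta}\big|\sum_{j=1}^m\ell^{(4)}(\varepsilon_j+u)\big|=O_p(m)$.
- **(C3)** For some $k$, some equivariant statistic $\tau(\varepsilon_1,\ldots,\varepsilon_k)$ has finite variance.

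A continuously differentiable density with an integrable derivative has limits at $\pm\infty$, and these must be zero. This applies to $f$, since $f'=\ell'f$. Hence the MLE exists.

### 4.1 Proof of Proposition 2.1

Drop the index $i$, put $m=n_i$, and write $\mathrm E_{\boldsymbol a}$ for expectation given $\boldsymbol a$. Let $T=\hat\eta-\eta$, so that $\varepsilon_j=a_j+T$, and define

$$
\lambda(t)=\sum_j\ell(a_j+t),\qquad S=\lambda'(T)=\sum_j\ell'(\varepsilon_j),\qquad V=\lambda''(T)+m\mu=\sum_j\{\ell''(\varepsilon_j)+\mu\}.
$$

The function $\lambda$ is determined by $\boldsymbol a$ and is maximal at $0$. Also $i_{\boldsymbol a}=-\lambda''(0)$ and $h_{\boldsymbol a}=-\mathrm E_{\boldsymbol a}[\lambda''(T)]$. For $Z\ge0$, Markov's inequality applied to $\mathrm E_{\boldsymbol a}[Z]$ shows that

$$
\mathrm E[Z]=O(r_m)\quad\text{implies}\quad \mathrm E_{\boldsymbol a}[Z]=O_p(r_m). \tag{5}
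$$

**Step 1: the score.** By equivariance, $\boldsymbol a$ and the differences $z_j=\varepsilon_j-\varepsilon_1=a_j-a_1$ determine each other. Given these differences, $\varepsilon_1$ has density proportional to $\prod_jf(z_j+\cdot)$. Thus $T=\varepsilon_1-a_1$ has conditional density $g=e^{\lambda}/\int e^{\lambda}$. Almost surely $\int|g'|=\mathrm E_{\boldsymbol a}|S|<\infty$, so $g$ vanishes at $\pm\infty$ and

$$
\mathrm E_{\boldsymbol a}[S]=\int g'=0. \tag{6}
$$

In particular, $S$ and $V$ are each a sum of $m$ independent, identically distributed, centered variables with finite variance. By (5),

$$
\mathrm E_{\boldsymbol a}[S^2]=O_p(m)\quad\text{and}\quad \mathrm E_{\boldsymbol a}[V^2]=O_p(m). \tag{7}
$$

Since $m\mu-h_{\boldsymbol a}=\mathrm E_{\boldsymbol a}[V]$, the second assertion of the proposition follows.

**Step 2: the conditional second moment.** Let $U$ be the average of $\tau-\mathrm E[\tau]$ over $\lfloor m/k\rfloor$ disjoint blocks of $k$ errors. If the errors have finite variance, $U$ can simply be their centered mean. Then $\mathrm E[U^2]=O(m^{-1})$, so $s^2:=\mathrm E_{\boldsymbol a}[U^2]=O_p(m^{-1})$. Both $T$ and $U$ are equivariant functions of the errors, so $D=T-U$ is a function of $\boldsymbol a$.

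By Chebyshev's inequality, $g$ gives mass at least $3/4$ to $[D-2s,D+2s]$. Its maximum therefore satisfies $g(0)\ge3/(16s)$. On the half-line that starts at $0$ and points away from $D$, the density $g$ goes from $g(0)$ to $0$ while $|t-D|\ge|D|$. Consequently

$$
|D|\,g(0)\le\int|t-D|\,|g'(t)|\,dt=\mathrm E_{\boldsymbol a}|US|\le s\,(\mathrm E_{\boldsymbol a}[S^2])^{1/2}.
$$

These two bounds give $|D|\le\frac{16}{3}s^2(\mathrm E_{\boldsymbol a}[S^2])^{1/2}=O_p(m^{-1/2})$. As $T=D+U$,

$$
T=O_p(m^{-1/2})\quad\text{and}\quad \mathrm E_{\boldsymbol a}[T^2]\le2D^2+2s^2=O_p(m^{-1}). \tag{8}
$$

**Step 3: removing the linear term.** Let $B=\sup_{|t|\le\delta}\{|\lambda'''(t)|+|\lambda^{(4)}(t)|\}$, a function of $\boldsymbol a$. The event $|T|\le\delta$ has probability tending to one. On it the mean value theorem gives

$$
B\le\Big|\sum_j\ell'''(\varepsilon_j)\Big|+(1+2\delta)M_m
\quad\text{and}\quad |\lambda''(T)-\lambda''(0)|\le B|T|.
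$$

Hence $B=O_p(m)$ and

$$
i_{\boldsymbol a}-m\mu=\lambda''(T)-\lambda''(0)-V=O_p(m^{1/2}). \tag{9}
$$

It therefore suffices to work on the event $\{i_{\boldsymbol a}\ge m\mu/2,\ B<\infty\}$, which is determined by $\boldsymbol a$ and has probability tending to one. There $\kappa=\lambda'''(0)/\lambda''(0)$ is a function of $\boldsymbol a$ with $|\kappa|\le2B/(m\mu)=O_p(1)$. Set

$$
R(t)=\lambda''(t)-\lambda''(0)-\kappa\lambda'(t).
$$

By (6), $\mathrm E_{\boldsymbol a}[R(T)]=i_{\boldsymbol a}-h_{\boldsymbol a}$. Since $R(T)=V+(i_{\boldsymbol a}-m\mu)-\kappa S$, equations (7) and (9) give $\mathrm E_{\boldsymbol a}[R(T)^2]=O_p(m)$.

Now $R(0)=0$ because $\lambda'(0)=0$, and $R'(0)=0$ by the choice of $\kappa$. For $|t|\le\delta$, Taylor's theorem gives $|R(t)|\le(1+|\kappa|)Bt^2$. For $|t|>\delta$, trivially $|R(t)|\le|tR(t)|/\delta$. Adding these bounds and applying the Cauchy–Schwarz inequality yields

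$$
|i_{\boldsymbol a}-h_{\boldsymbol a}|\le(1+|\kappa|)B\,\mathrm E_{\boldsymbol a}[T^2]+\delta^{-1}\big(\mathrm E_{\boldsymbol a}[T^2]\,\mathrm E_{\boldsymbol a}[R(T)^2]\big)^{1/2}.
$$

Both terms are $O_p(1)$ by (8). ∎

### 4.2 Proof of Theorem 2.2

Let $S_i$ and $V_i$ denote $S$ and $V$ at the $i$th support point. The chain rule gives

$$
\boldsymbol I=\sum_i\big\{(n_i\mu-V_i)\dot\eta_i\dot\eta_i^T+S_i\ddot\eta_i\big\}. \tag{10}
$$

The $d$ samples are independent, so conditioning on $\boldsymbol A$ and using (6) gives (4). Proposition 2.1 then yields

$$
\boldsymbol J-\boldsymbol H=\sum_i(i_{\boldsymbol a_i}-h_{\boldsymbol a_i})\dot\eta_i\dot\eta_i^T=O_p(1).
$$

This remains true if some $n_i$ do not tend to infinity, because $i_{\boldsymbol a_i}-h_{\boldsymbol a_i}$ is almost surely finite at each fixed sample size.

By (10), $\boldsymbol I-\boldsymbol F$ is a sum of $n$ independent centered matrices with uniformly bounded second moments. In view of (1), the decomposition of variance gives, in the Frobenius norm,

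$$
\mathrm E\|\boldsymbol I-\boldsymbol H\|^2+\mathrm E\|\boldsymbol H-\boldsymbol F\|^2=\mathrm E\|\boldsymbol I-\boldsymbol F\|^2=O(n).
$$

Thus $\boldsymbol I-\boldsymbol H$ and $\boldsymbol F-\boldsymbol H$ are $O_p(n^{1/2})$. Division by $n$ gives the theorem. ∎

### 4.3 Comparison of the Conditions

This subsection is not needed for the proofs. The numbered conditions are those in Section 7 of Lane (2021).

Conditions 2–4 give the location model, $\mathrm E|\ell'''(\varepsilon)|<\infty$ and, by differentiation under the integral, $0<\mu=\mathrm E[\ell'(\varepsilon)^2]<\infty$. Condition 6, a finite mean square error for the MLE, implies (C3) as soon as it holds at one sample size. The finite error variance assumed in Lane's model also implies (C3). Condition 7 (positive limiting weights) and condition 9 (identifiability) are not needed.

Condition 5 asks that the fourth derivative be bounded in probability. For one observation at one parameter value this would impose nothing. Its role in the original proof is to control the fourth derivative of the log likelihood at the MLE and in the Taylor remainders, and it is read here as the local bound (C2). In particular, (C2) holds under the usual domination condition $\mathrm E\sup_{|u|\le2\delta}|\ell^{(4)}(\varepsilon+u)|<\infty$, and under the boundedness assumed in Condition 3 of Lane (2022).

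The remaining requirement, $\mathrm E[\ell''(\varepsilon)^2]<\infty$, says that the statistical curvature is finite. It is absent from the numbered list, but the original proof uses it in the variance of a normal limit. It is also forced by the conclusion, apart from the degenerate case in which every $\dot\eta_i$ is zero.

To see this, assume conditions 2–4 and 7 and the conclusion of the theorem, and fix $i$ with $\dot\eta_i\ne0$. The sequence $n^{-1/2}\operatorname{tr}(\boldsymbol I-\boldsymbol F)$ is tight. So at some $u>0$ its characteristic functions have modulus at least $1/2$ for all large $n$. Let $\varphi$ be the characteristic function of

$$
X=\ell'(\varepsilon)\operatorname{tr}\ddot\eta_i-\{\ell''(\varepsilon)+\mu\}\|\dot\eta_i\|^2,
$$

and let $X'$ be an independent copy of $X$. By (10) and independence, $|\varphi(un^{-1/2})|^{n_i}\ge1/2$. Therefore

$$
n_i\,\mathrm E\big[1-\cos\{un^{-1/2}(X-X')\}\big]=n_i\big\{1-|\varphi(un^{-1/2})|^2\big\}\le\log4 .
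$$

Since $n_i/n$ has a positive limit, Fatou's lemma gives $\mathrm E[(X-X')^2]<\infty$. Hence $\mathrm E[X^2]<\infty$, and so $\mathrm E[\ell''(\varepsilon)^2]<\infty$.
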